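# Sparse Gaussian Processes without Boundary Conditions and the Role of Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Vecchia approximation makes Gaussian Processes (GPs) scalable by conditioning each of $n$ observations on a few earlier ones. For Matérn kernels of integer order, polylogarithmic conditioning sets are known to be accurate, provided that the process is forced to vanish at the boundary of the domain. The Matérn process used in practice satisfies no such condition, and it has remained open how sparse an accurate approximation of it can be. In this work, we answer this question up to logarithmic factors, for quasi-uniform sites in every dimension $d\ge2$. Under the standard maximin ordering, the best conditioning sets of size $m$ have Kullback–Leibler (KL) error of order $n^{1-1/d}m^{-(d+1)/(d-1)}$. An explicit rule attains this rate on every Lipschitz domain, and the lower bound holds whenever the boundary has a smooth piece. Constant error then requires $n+n^{2(d-1)/(d+1)}$ nonzero entries, even if the precision matrix may have an arbitrary sparsity pattern, and this many suffice. Near-linear sparsity therefore survives the removal of boundary conditions if and only if $d\le3$.

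## 1 Introduction

Exact inference with GPs has cubic cost, and a widely used remedy is to replace the process with a sparse graphical model [1, 7]. Vecchia approximation [15] orders the observations and regresses each of them on a small set of predecessors, which yields a sparse inverse Cholesky factor. Its theory rests on the *screening effect*: nearby observations make distant ones almost irrelevant. For Green's functions of integer-order elliptic operators with zero boundary conditions, Schäfer, Katzfuss and Owhadi [12], building on [13], proved that the maximin ordering [3] and $O(\log^d(n/\epsilon))$ neighbors give KL error $\epsilon$. Both works observe that screening weakens near a free boundary, and for this reason their theorems exclude the usual Matérn kernel [12, Sec. 3.3.3]. Kang et al. [6] also condition on the boundary, and conjecture that their results remain a guide without it. Other works improve accuracy by adding distant sites [14] or by selecting sites greedily [5], but do not determine what the best choice can achieve.

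We determine the optimal sparsity for integer-order Matérn kernels without boundary conditions. We first give a rule that assigns long-range parents only to sites near the boundary, and we bound the conditional mutual information that it discards. We then show that no other conditioning sets do better under the maximin ordering, and that no Gaussian Markov field on the same sites is sparser, up to logarithmic factors. Theorem 4.4 collects the resulting rates.

**Notation.** Constants $c,C>0$ depend only on the parameters $d,s,\kappa,D,\gamma$ introduced below and on a fixed accuracy exponent $A$. We assume that $n$ is large. We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le C(\log n)^Cb$. We set $T=C_T\log n$ and call a quantity *negligible* if it is at most $Cn^Ce^{-cT}$, with $c,C$ independent of $C_T$. By taking $C_T$ large, all negligible quantities fall below any prescribed power of $1/n$. Balls are open, and all radii are bounded by a fixed multiple of $\operatorname{diam}D$. A *cutoff at scale* $r$ is a smooth $[0,1]$-valued function whose $j$-th derivatives are $O(r^{-j})$. We denote the Frobenius, operator and nuclear norms by $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$.

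## 2 Problem Setting

We consider the centered **Matérn process** $u$ on $\mathbb R^d$, $d\ge2$, with spectral density proportional to $(\kappa^2+|\omega|^2)^{-s}$, where $\kappa>0$ and $s>d/2$ is an integer. Its smoothness $\nu=s-d/2$ satisfies $2\nu\ge1$. This covers $\nu=1,2$ in the plane and $\nu=\frac12,\frac32,\frac52$ in three dimensions. After scaling the variance, its reproducing kernel Hilbert space is $H^s(\mathbb R^d)$ with
$$\langle f,g\rangle=\sum_{j=0}^s\binom sj\kappa^{2(s-j)}\int\nabla^jf\cdot\nabla^jg .$$
We write $\|f\|$ for the norm, and $\|f\|_U$ when the integrals are restricted to $U$. The variance of $u(y)$ given the values on a set $Z$ is
$$V_Z(y)=\sup\{f(y)^2:\ \|f\|\le1,\ f|_Z=0\}.\tag{1}$$

The **domain** $D$ is bounded and Lipschitz. We denote by $t(y)=\operatorname{dist}(y,\mathbb R^d\setminus D)$ the *depth* of $y$, and by $D^\tau$ the open $\tau$-neighborhood of $D$. Every ball of radius $r\le1$ centered in $\bar D$ contains a ball of radius $cr$ inside $D$. For $r\le R$, the part of $\partial D$ in a ball of radius $R$ is covered by $O((R/r)^{d-1})$ balls of radius $r$. There is also a smooth vector field $e_0$ with $B(y+\tau e_0(y),c\tau)\subset D$ for all $y\in D$ and small $\tau$ [2, Sec. 2]. Truncating $e_0$ away from $D$ and multiplying it by a large constant gives a field $e$, and diffeomorphisms $\Phi_\tau=\mathrm{id}+\tau e$, such that
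$$y\in D^\tau\ \Longrightarrow\ t(\Phi_\tau(y))\ge\tau\qquad\text{for all small }\tau.\tag{2}$$

The $n$ **sites** $X\subset\bar D$ are quasi-uniform. With $h=n^{-1/d}$, they are $h/\gamma$-separated and $\gamma h$-dense in $D$, meaning that every point of $D$ is within $\gamma h$ of a site. We set $n_\partial=n^{1-1/d}=h^{1-d}$. In the *maximin ordering*, $x_1$ is arbitrary and $x_k$ is a site farthest from $X_{k-1}=\{x_1,\dots,x_{k-1}\}$. We call this distance $\ell_k$ and set $\ell_1=\operatorname{diam}D$. The sequence $\ell_k$ is nonincreasing, and $\ell_n\asymp h$. The $O(\log n)$ *levels* are
$$\mathcal K_\ell=\{k:\ell\le\ell_k<2\ell\},\qquad \ell\in\{\ell_n,2\ell_n,4\ell_n,\dots\}.$$
A *net at scale* $\ell\ge\ell_n$ is an $\ell$-separated subset of $X$ that is $2(1+\gamma^2)\ell$-dense in $D$. By the maximin property, $X(r)=\{x_j:\ell_j\ge r\}$ is a net at scale $r$ for $\ell_n\le r\le\ell_1$. For $k\in\mathcal K_\ell$, the set $X_k$ is a net at both scales $\ell$ and $\ell_k$.

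Given parent sets $c(k)\subset\{1,\dots,k-1\}$, the **Vecchia approximation** of the law of $u_k=u(x_k)$, $k\le n$, has density $\prod_kp(u_k\mid u_{c(k)})$. It is the best Gaussian approximation whose inverse Cholesky factor has this pattern [12, Th. 2.1]. We write $\mathrm{KL}$ for $\mathrm{KL}(\text{true law}\,\|\,\text{approximation})$. The chain rule gives
$$\mathrm{KL}=\sum_kI_k,\qquad I_k=\mathbb I(u_k;u_{<k}\mid u_{c(k)})=\frac12\log\frac{\operatorname{Var}(u_k\mid u_{c(k)})}{\operatorname{Var}(u_k\mid u_{<k})}.$$

Finally, let $\xi_k=\sum_{j\le k}L_{jk}u_j$ be the normalized innovations, so that the true precision matrix is $Q=LL^\top$. The *Newton basis* [9] consists of the functions $N_k=\operatorname{Cov}(u(\cdot),\xi_k)$. They are orthonormal, $N_k$ vanishes on $X_{k-1}$, and
$$\langle N_k,f\rangle=\sum_{j\le k}L_{jk}f(x_j),\qquad N_k^2=V_{X_{k-1}}-V_{X_k}.\tag{3}$$
The projection of $\xi_k$ on the span of $u_k$ and $u_{c(k)}$ has variance $e^{-2I_k}$. Therefore
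$$1-e^{-2I_k}=\sup\{\langle N_k,g\rangle^2:\ \|g\|\le1,\ g(x_j)=0\text{ for }j\in c(k)\cup\{k\}\}.\tag{4}$$

For a net $Z$ at scale $\ell$, the *bump* $b_j$ at $x_j\in Z$ is a cutoff at scale $\ell$ with $b_j(x_j)=1$ and support in $B(x_j,\ell/2)$. The bumps have disjoint supports, $\|b_j\|^2\lesssim\ell^{-2\nu}$, and $L_{jk}=\langle N_k,b_j\rangle$ whenever $X_k\subset Z$. Bessel's inequality then yields
$$\|L_{\cdot,\mathcal K_\ell}\|_{\rm op}\lesssim\ell^{-\nu},\qquad\|L\|_{\rm op}^2=\|Q\|_{\rm op}\lesssim h^{-2\nu}.\tag{5}$$

## 3 Towards Optimal Conditioning Sets

Observations screen one another inside $D$, but information can still travel through the unobserved exterior. We show that, at each level, this channel is confined to a thin layer along $\partial D$, and that its distant part can be read from coarse sites.

**Conditioning Rule:** Fix $\rho\ge T^2$. We call $x_k$ a *boundary site* if $t(x_k)\le4T\ell_k$, and an *interior site* otherwise. We set
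$$c(k)=\begin{cases}\{j<k:\ |x_j-x_k|\le3T\ell_k\}&\text{for interior sites,}\\ \{j<k:\ t(x_j)\le8T\ell_j,\ \ |x_j-x_k|\le\rho\ell_j\}&\text{for boundary sites.}\end{cases}\tag{6}$$
The first line is the pattern of [12]. The second takes the radius $\rho\max(\ell_j,\ell_k)$, used for covariance factors in [13], and restricts it to the layer.

**Interior Screening:** We say that $f\in H^s$ is *$Z$-harmonic* in an open set $U$ if it vanishes on $Z\cap U$ and $\langle f,\varphi\rangle=0$ for every $\varphi\in H^s$ that is compactly supported in $U$ and vanishes on $Z$. By (3), $N_k$ is $X_k$-harmonic away from $x_k$. The next lemma collects standard tools. Part (a) is the zeros lemma of [10], and part (c) is a local form of the exponential decay in [4, 8, 13].

**Lemma 3.1.** *There is $\delta_0>0$ such that the following hold.*

*(a) Let $B$ be a ball of radius $r$ centered in $\bar D$, let $Z$ be $\delta_0r$-dense in $D$, and let $f=0$ on $Z\cap B$. Then $\|\nabla^jf\|_{L^2(B)}\lesssim r^{s-j}\|f\|_B$ for $j\le s$, and $\sup_B|f|\lesssim r^\nu\|f\|_B$.*

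*(b) If $f$ is $Z$-harmonic in $B(y,2r)$, then $\|f\|_{B(y,r)}\lesssim r^{-s}\|f\|_{L^2(B(y,2r))}$.*

*(c) If $Z$ is a net at scale $\ell$, $\|f\|\le1$, and $f$ is $Z$-harmonic in $B(y,T\ell)\subset D$, then $\|f\|_{B(y,\ell)}$ and $|f(y)|$ are negligible.*

*Proof.* (a) For $r\ge1$, this follows from the Sobolev embedding. For $r<1$, the Bramble–Hilbert lemma gives a polynomial $p$ of degree less than $s$ such that $f-p$ obeys the stated bounds. The set $B\cap D$ contains a ball of radius $cr$. For small $\delta_0$, Markov's inequality on this ball gives $\sup_B|p|\lesssim\sup_{Z\cap B}|p|\le\sup_B|f-p|$. Hence $p$ obeys the same bounds.

(b) Take a cutoff $\eta$ at scale $r$, equal to one on $B(y,r)$ and supported in $B(y,2r)$. Let $a_j=r^j\|\eta^j\nabla^jf\|_{L^2(B(y,2r))}$. Testing against $\eta^{2s}f$ gives $a_s^2\lesssim\sum_{i<j\le s}a_ia_j$. Integration by parts gives $a_j^2\lesssim a_{j-1}(a_j+a_{j+1})$ for $0<j<s$. By Young's inequality and induction, $a_j\le\delta a_s+C_\delta a_0$ for all $j<s$ and $\delta>0$. Thus $a_j\lesssim a_0$ for all $j\le s$.

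(c) Let $r=\Lambda_0\ell$ for a large constant $\Lambda_0$, and suppose that $B(y',3r)\subset B(y,T\ell)$. We apply (b), and then (a) on a cover of bounded overlap by balls of radius $C\ell$:
$$\|f\|_{B(y',r)}\le C\Lambda_0^{-s}\|f\|_{B(y',3r)}\le\tfrac12\sup_{|y''-y'|\le3r}\|f\|_{B(y'',r)}.$$
Starting from $y'=y$, this can be iterated $cT$ times. The pointwise bound follows from (a). ∎

**Leakage through the Exterior:** Two separate effects make the boundary channel weak. First, a thin layer holds only a proportional share of the energy of a harmonic function. The proof adapts Savaré's translation argument [11] to scattered constraints.

**Lemma 3.2.** *There is $c_1>0$ such that the following holds. Let $Z$ be a net at scale $\ell$, let $z\in\partial D$, and let $T\ell\le\tau\le c_1R$. If $\|f\|\le1$ and $f$ is $Z$-harmonic in $B(z,4R)$, then*
$$\|f\|^2_{B(z,R)\cap D^\tau}\lesssim\frac\tau R\,\|f\|^2_{B(z,4R)}+\text{negligible}.$$

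*Proof.* Write $\Phi=\Phi_\tau$ and $M=\|f\|_{B(z,4R)}$. Let $\eta$ be a cutoff at scale $R$, equal to one on $B(z,R)$ and supported in $B(z,2R)$, and set
$$\varphi=\eta\,(f\circ\Phi-f).$$
For small $c_1$, $\Phi$ maps $B(z,2R)$ into $B(z,3R)$. By (2) and Lemma 3.1(c), $f\circ\Phi$ is negligible on $B(z,2R)\cap D^\tau$, both pointwise and in energy. It therefore suffices to bound $\|\varphi\|^2$.

The values of $\varphi$ on $Z$ are negligible, so subtracting negligible multiples of bumps makes it an admissible test function. Thus $\langle f,\varphi\rangle$ is negligible, and
$$\|\varphi\|^2\le\|f+\varphi\|^2-\|f\|^2+\text{negligible}.\tag{7}$$

For $j\le s$, define $E_j$ by
$$\nabla^j(f+\varphi)=(1-\eta)\nabla^jf+\eta\,(\nabla^jf)\circ\Phi+E_j .$$
By the chain rule, $\nabla^i(f\circ\Phi)-(\nabla^if)\circ\Phi$ has norm at most $C\tau\sum_{l\le i}\|\nabla^lf\|_{L^2(B(z,3R))}$ in $L^2(B(z,2R))$. For $i<s$, the norm of $(\nabla^if)\circ\Phi-\nabla^if$ in the same space is at most $C\tau\|\nabla^{i+1}f\|_{L^2(B(z,3R))}$. Lemma 3.1(a) then gives
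$$\|\nabla^i(f\circ\Phi-f)\|_{L^2(B(z,2R))}\lesssim\tau R^{s-i-1}M\qquad(i<s).$$
By the Leibniz rule, $\|E_j\|_{L^2}\lesssim(\tau/R)M$.

For the main part, convexity and a change of variables give
$$\int\big|(1-\eta)\nabla^jf+\eta(\nabla^jf)\circ\Phi\big|^2\le\int|\nabla^jf|^2\Big(1-\eta+(\eta\circ\Phi^{-1})\,|\det\nabla\Phi^{-1}|\Big)\le\int|\nabla^jf|^2+\frac{C\tau}RM^2.$$
Since $E_j$ is supported in $B(z,2R)$, the terms involving it are also $O((\tau/R)M^2)$. Summing over $j$ and using (7) proves the claim. ∎

Second, all the Newton functions of a level together send little energy into a distant ball. Their squares add up to a decrease in posterior variance, and refining the net has about the same effect as moving the boundary by $T\ell$.

**Lemma 3.3.** *If $c_1$ is small enough, $z\in\partial D$ and $T\ell\le c_1R$, then*
$$\sum_{k\in\mathcal K_\ell,\ x_k\notin B(z,2R)}\|N_k\|^2_{B(z,R)}\lessapprox\frac\ell R.$$

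*Proof.* Let $Z=X(2\ell)$, $\tau=2T\ell$ and $\Phi=\Phi_\tau$. By Lemma 3.1(b) and (3), the sum is at most
$$CR^{-2s}\int_{B(z,2R)}(V_Z-V_{X(\ell)})\le CR^{-2s}\int_{B(z,2R)}(V_Z-V_{\bar D}).\tag{8}$$

Fix $y\notin\bar D$ and let $G$ attain the supremum in (1). It is $Z$-harmonic away from $y$, so $G\circ\Phi$ is negligible on $D^\tau$ by (2) and Lemma 3.1(c). Multiply $G\circ\Phi$ by a cutoff at scale $\tau$ that vanishes on $\bar D$ and equals one outside $D^\tau$. This changes it negligibly in norm, and hence pointwise. As $\|G\circ\Phi\|\le1+C\tau$, using the result in (1) gives
$$V_Z(y)\le(1+C\tau)\,V_{\bar D}(\Phi^{-1}(y))+\text{negligible}.$$

Lemma 3.1(a) gives $V_Z\lesssim\ell^{2\nu}$ on $\bar D$ and $V_{\bar D}\lesssim R^{2\nu}$ on $B(z,3R)$. After a change of variables, and up to a negligible term, the last integral in (8) is at most
$$(1+C\tau)\int_{B(z,2R+C\tau)}V_{\bar D}-\int_{B(z,2R)}V_{\bar D}+C\ell^{2\nu}R^d\ \lesssim\ R^{2s}\Big(\frac\tau R+\Big(\frac\ell R\Big)^{2\nu}\Big).$$
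The claim follows because $2\nu\ge1$. ∎

The two gains multiply.

**Lemma 3.4.** *Let $z\in\partial D$. If $T\ell\le\tau\le c_1R$, then*
$$\sum_{k\in\mathcal K_\ell,\ x_k\notin B(z,8R)}\|N_k\|^2_{B(z,R)\cap D^\tau}\lessapprox\frac{\tau\ell}{R^2}.\tag{9}$$
*Moreover, for every level $\ell$ and radius $R$,*
$$\sum_{k\in\mathcal K_\ell,\ x_k\notin B(z,16R)}\ \sum_{x_j\in B(z,R)}L_{jk}^2\lessapprox\ell^{-2\nu}\,\frac{\ell^2}{R^2}.\tag{10}$$

*Proof.* For (9), apply Lemma 3.2 to each $N_k$ with $Z=X_k$, and then Lemma 3.3 with radius $4R$.

For (10), only the rows with $x_j\in X(\ell)$ contribute. If $T\ell\le c_1R$, their bumps have disjoint supports in $B(z,2R)\cap D^{T\ell}$. The claim then follows from $L_{jk}=\langle N_k,b_j\rangle$ and (9) with radius $2R$. If $T\ell>c_1R$, there are $O(T^d)$ such rows, and (5) suffices. ∎

**Accuracy Guarantees:** We can now bound the information discarded by the rule.

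**Theorem 3.5 (Upper Bound).** *Under rule (6), interior sites have $\lessapprox1$ parents, and there are $\lessapprox n_\partial$ boundary sites, each with $\lessapprox\rho^{d-1}$ parents. Both the inverse Cholesky factor and the precision matrix of the approximation have $\lessapprox n+n_\partial\rho^{d-1}$ nonzero entries. Moreover,*
$$\mathrm{KL}\lessapprox n_\partial\,\rho^{-(d+1)}+\text{negligible},$$
*and $\mathrm{KL}$ is negligible if $\rho>2\operatorname{diam}(D)/\ell_n$.*

*Proof.* *Sparsity.* By separation, an interior site has $O(T^d)$ parents. By the covering property of $\partial D$, level $\ell$ has $\lessapprox\ell^{1-d}$ sites of depth $O(T\ell)$, of which $\lessapprox\rho^{d-1}$ lie in any ball of radius $O(\rho\ell)$. Summing over levels gives the counts for the factor.

A precision entry $(j,j')$ with $j<j'$ can be nonzero only if $j,j'\in c(k)\cup\{k\}$ for some $k$. If $x_k$ is interior, then $|x_j-x_{j'}|\le6T\ell_{j'}$. Otherwise $t(x_j)\le8T\ell_j$, $t(x_{j'})\le8T\ell_{j'}$ and $|x_j-x_{j'}|\le2\rho\ell_j$. The same counts apply to these pairs.

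*Reduction.* By (5), $\operatorname{Var}(u_k\mid u_{<k})=L_{kk}^{-2}\gtrsim h^{2\nu}$. Hence $I_k\lesssim\log n$, and so $I_k\lessapprox1-e^{-2I_k}$. It remains to bound $\langle N_k,g\rangle$ for $g$ as in (4). Note that $\sup|g|\lesssim1$.

*Interior sites.* By Lemma 3.1(c), $N_k$ has negligible energy on the annulus $T\ell_k\le|y-x_k|\le2T\ell_k$. Let $\eta$ be a cutoff that rises from zero to one across it. Then $\eta N_k$ vanishes on $X_k$, so $\langle N_k,\eta N_k\rangle=0$, and the energy of $N_k$ beyond the annulus is negligible too. Thus $L_{jk}=\langle N_k,b_j\rangle$ is negligible for every predecessor $j\notin c(k)$. By (3) and (4), so is $I_k$.

*Boundary sites.* Let $k\in\mathcal K_\ell$. Let $R$ range over the values $2^a\rho\ell\le2\operatorname{diam}D$ with integer $a\ge0$, and set $\tau_R=32TR/\rho$. We use two families of cutoffs:

- $\zeta_R$ has scale $R$ and support in $R/2\le|y-x_k|\le2R$, with $\sum_R\zeta_R\le1$ and equality on $\bar D\setminus B(x_k,\rho\ell)$;
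- $\omega_R$ has scale $\tau_R$, equals one within $\tau_R/2$ of $\partial D$, and is supported within $\tau_R$ of $\partial D$.

Set $\theta_R=\zeta_R\omega_R$. A predecessor of depth at most $8T\ell_k$ is either a parent or a point where $\sum_R\theta_R=1$. A deeper predecessor is at distance at least $4T\ell_k$ from $x_k$, so its weight $L_{jk}$ is negligible by Lemma 3.1(c). Thus (3) gives
$$|\langle N_k,g\rangle|\le\sum_R|\langle N_k,\theta_Rg\rangle|+\text{negligible}.\tag{11}$$

We claim that $\|\theta_Rg\|\lesssim1$. Cover $\operatorname{supp}\theta_R$ by balls $B(z,2\tau_R)$, $z\in\partial D$, that meet it and have bounded overlap. Let $r=8R/\rho$. A site $x_j\in X(r)$ in one of these balls satisfies
$$\ell_j\ge r>\ell_k,\qquad t(x_j)\le2\tau_R=8Tr,\qquad|x_j-x_k|\le8R=\rho r.$$
It is therefore a parent, and $g(x_j)=0$. Since $r=\tau_R/(4T)$, Lemma 3.1(a) applies to $g$ on each ball, and the Leibniz rule proves the claim. From (11),
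$$I_k\lessapprox\sum_R\|N_k\|^2_{\operatorname{supp}\theta_R}+\text{negligible}.$$

For each $R$, cover the $\tau_R$-neighborhood of $\partial D$ by $O(R^{1-d})$ balls $B(z,R/20)$ with $z\in\partial D$, chosen independently of $k$. If such a ball meets $\operatorname{supp}\theta_R$, then $x_k\notin B(z,8R/20)$. As $\rho\ge T^2$, we may apply (9). Up to a negligible term,
$$\sum_{k\in\mathcal K_\ell}I_k\lessapprox\sum_RR^{1-d}\,\frac{\tau_R\ell}{R^2}\lessapprox\frac\ell\rho\sum_RR^{-d}\lesssim\ell^{1-d}\rho^{-(d+1)}.$$
Summing over levels proves the bound. If $\rho\ell_n>2\operatorname{diam}D$, all the sums over $R$ are empty. ∎

## 4 Lower Bounds: Interactions along the Boundary

In this section we assume that $\partial D$ contains a nonempty, relatively open $C^\infty$ piece, as it does for boxes and balls. We show that the exterior couples distant patches of this piece, and that the coupling is spread over too many pairs of sites to be captured sparsely.

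Fix a compact subset $\Sigma$ of the smooth piece with positive area. Near $\Sigma$, the signed distance $\bar t$ to $\partial D$, positive inside $D$, is smooth. For $z\in\Sigma$ and small $R$, we use the local coordinates
$$\Psi(y)=\big(\pi(y-z),\ \bar t(y)\big)/R,$$
where $\pi$ projects on the tangent plane at $z$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ supported in $B(0,1/2)$ with $\chi(0)=1$, and define
$$v_1(y)=\chi(y)\,y_d^{s-1},\qquad v_2(y)=v_1\big(y-(40,0,\dots,0)\big).$$
Let $F,G\in\mathbb R^n$ be the values of $v_1\circ\Psi$ and $v_2\circ\Psi$ at the sites, extended by zero. They are supported in $B(z,R)$ and $B(z',R)$, for a point $z'\in\partial D$ with $39R\le|z-z'|\le41R$.

**Lemma 4.1.** *There is $c>0$ such that $F^\top QG\le-cR^{-2\nu}$ whenever $z\in\Sigma$ and $h/c\le R\le c$.*

*Proof.* For $v\in C_c^\infty(\mathbb R^d)$, define
$$\mathcal E(v)=\inf\Big\{\int|\nabla^sw|^2:\ w\in H^s_{\rm loc},\ w=v\text{ on }\{y_d>0\}\Big\}.$$
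The infimum can be restricted to compactly supported $w$. Indeed, $w$ vanishes on half of every large annulus $K<|y|<2K$. By the Poincaré inequality, cutting it off there changes its energy by $O(\int_{|y|>K}|\nabla^sw|^2)$, which tends to zero.

*Passing to the half-space.* Let $\mathbf v$ be the vector of values of $v\circ\Psi$ at the sites. We claim that
$$R^{2\nu}\,\mathbf v^\top Q\mathbf v\to\mathcal E(v)\tag{12}$$
along any sequence of designs and centers $z\in\Sigma$ with $R\to0$ and $h/R\to0$. Recall that $\mathbf v^\top Q\mathbf v$ is the minimum of $\|f\|^2$ over the functions $f$ that interpolate $\mathbf v$. In suitably rotated coordinates, $y\mapsto\Psi(z+Ry)$ tends to the identity in $C^s$ on compact sets.

For a compactly supported competitor $w$, the function $w\circ\Psi$ interpolates $\mathbf v$ once $R$ is small, and $R^{2\nu}\|w\circ\Psi\|^2\to\int|\nabla^sw|^2$. This proves the upper limit in (12).

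For the lower limit, let $f$ be the minimal interpolant and $\tilde f=f(z+R\,\cdot)$. Then $\int|\nabla^s\tilde f|^2\le R^{2\nu}\|f\|^2$. Lemma 3.1(a), applied to $f-v\circ\Psi$, shows that $\tilde f$ is bounded in $H^s$ on each fixed ball. Every subsequence thus has a further subsequence converging weakly in $H^s_{\rm loc}$ and locally uniformly. The rescaled sites become dense in the half-space, so the limit equals $v$ there. Weak lower semicontinuity completes the proof of (12).

*Computing the limit.* Let $v$ be a linear combination of $v_1$ and $v_2$. Its normal derivatives on $\{y_d=0\}$ vanish up to order $s-2$, and we call $a$ the one of order $s-1$. After a unitary Fourier transform in the tangential variables, the energy of a competitor on $\{y_d<0\}$ is
$$\int_{\mathbb R^{d-1}}\sum_j\binom sj|\omega|^{2(s-j)}\int_{-\infty}^0|\partial_d^j\hat w|^2\,dy_d\,d\omega .$$
Let $p$ minimize $\sum_j\binom sj\int_{-\infty}^0|p^{(j)}|^2$ subject to $p(0)=\dots=p^{(s-2)}(0)=0$ and $p^{(s-1)}(0)=1$, and let $c_s>0$ be the minimum. By scaling, the minimizer at frequency $\omega$ is $\hat a(\omega)|\omega|^{1-s}p(|\omega|y_d)$. Since $|p^{(j)}(y)|\lesssim|y|^{s-1-j}$ for $j<s$, this formula defines an admissible $w\in H^s_{\rm loc}$. Hence
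$$\mathcal E(v)=\int_{y_d>0}|\nabla^sv|^2+c_s\int|\omega|\,|\hat a(\omega)|^2\,d\omega .$$

We now polarize (12). The first term contributes nothing, because $v_1$ and $v_2$ have disjoint supports. The multiplier $|\omega|$ on $\mathbb R^{d-1}$ has off-diagonal kernel $-c_d|x-y|^{-d}$ with $c_d>0$. The traces $a_1,a_2$ are nonnegative and nonzero, so
$$R^{2\nu}F^\top QG\to-c_sc_d\iint\frac{a_1(x)\,a_2(y)}{|x-y|^d}\,dx\,dy<0 .$$
As the sequence was arbitrary, the lemma follows. ∎

We now normalize by setting $\bar Q=h^{2\nu}Q$, $\bar L=h^\nu L$ and $P=R/h$.

**Lemma 4.2.** *There is $\Lambda$, a fixed power of $\log n$, such that the following holds for $\Lambda\le P\le c/h$. There are $J\asymp n_\partial/P^{d-1}$ pairs of balls $B_a=B(z_a,R)$ and $B_a'=B(z_a',R)$, all disjoint and centered on $\partial D$, with $|z_a-z_a'|\ge39R$. They carry vectors $f_a$ and $g_a$, respectively, such that*
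$$f_a^\top\bar Qg_a\le-cP^{d-2},\qquad\|\bar Q_{B_a,B_a'}\|_F\lessapprox P^{-1}.\tag{13}$$
*Each of these vectors has entries $\lessapprox1$ and is supported on $\lessapprox P^{d-1}$ sites, all with $t(x_j)\le T\ell_n$ and $\ell_j<\Lambda h$.*

*Proof.* Take for the $z_a$ a maximal $100R$-separated subset of $\Sigma$, and fix one pair $B,B'$.

Every $x_k$ lies outside $B(z,16R)$ or outside $B(z',16R)$. Split the columns of each level in $Q=LL^\top$ accordingly, and bound one factor by (10) and the other by (5). Since $2\nu\ge1$, we obtain
$$\|Q_{B,B'}\|_F\lessapprox\sum_\ell\ell^{1-2\nu}/R\lessapprox h^{1-2\nu}/R,$$
which is the second claim in (13).

By Lemma 4.1, the vectors $P^{s-1}F$ and $P^{s-1}G$ satisfy the first claim. Their entries are at most $(t(x_j)/h)^{s-1}$. We restrict their supports in two steps.

First, we remove the sites of depth greater than $T\ell_n$. The minimal interpolant $\psi_i$ of the $i$-th unit vector is $X$-harmonic away from $x_i$, has norm $\lesssim h^{-\nu}$, and satisfies $Q_{ij}=\langle\psi_i,b_j\rangle$. By Lemma 3.1(c) and symmetry, every entry of $Q_{B,B'}$ that involves a removed site is negligible. Each vector is left with $\lessapprox P^{d-1}$ entries of size $\lessapprox1$.

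Second, we remove the sites with $\ell_j\ge\Lambda h$, where $\Lambda\ge T$. They are $\Lambda h$-separated, so each support contains $O((P/\Lambda)^{d-1})$ of them. By the Frobenius bound, the bilinear form changes by $\lessapprox P^{d-2}\Lambda^{-(d-1)/2}$, with a hidden factor independent of $\Lambda$. Taking $\Lambda$ to be a large power of $\log n$ preserves the first claim. ∎

**Theorem 4.3 (Lower Bound).** *Let $1\le m\le n_\partial/(\log n)^C$. Then*
$$\mathrm{KL}\gtrapprox n_\partial\,m^{-(d+1)/(d-1)}$$
*for each of the following approximations:*

*(i) any Gaussian law whose precision matrix $\hat Q$ has at most $n_\partial m$ nonzero entries;*

*(ii) any maximin Vecchia approximation with $\max_k|c(k)|\le m$ or $\sum_k|c(k)|\le n_\partial m$.*

*Proof.* We apply Lemma 4.2 with $P^{d-1}=m(\log n)^{C'}$, where $C'$ is chosen last. The assumption on $m$ ensures $P\le c/h$. It suffices to prove $\mathrm{KL}\gtrapprox JP^{-2}$, since $JP^{-2}\asymp n_\partial P^{-(d+1)}$.

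(i) Let $W$ be the matrix $\sum_af_ag_a^\top$ with its entries set to zero wherever $\hat Q$ is nonzero. By (13) and Cauchy–Schwarz, the deleted entries contribute $\lessapprox P^{-1}\sqrt{Jn_\partial m}$ to $\sum_af_a^\top\bar Qg_a$. This bound is of order $JP^{d-2}\sqrt{m/P^{d-1}}$, so for large $C'$,
$$h^{2\nu}\big|\operatorname{tr}W^\top(\hat Q-Q)\big|=\big|\operatorname{tr}W^\top\bar Q\big|\gtrsim JP^{d-2}.$$
The blocks of $W$ have disjoint rows and disjoint columns. Thus $\|W\|_F\lessapprox\sqrt J\,P^{d-1}$ and $\|W\|_{\rm op}\lessapprox P^{d-1}$.

Write $\hat Q-Q=Q^{1/2}EQ^{1/2}$, and let $\lambda_i$ be the eigenvalues of $E$. Then
$$\mathrm{KL}\ge\tfrac12\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)\ge\tfrac18\sum_i\min(\lambda_i^2,|\lambda_i|).$$
Hence $E=E_1+E_2$ with $\|E_1\|_F^2\le8\,\mathrm{KL}$ and $\|E_2\|_*\le8\,\mathrm{KL}$. With (5), this gives
$$JP^{d-2}\lessapprox P^{d-1}\big(\sqrt{J\,\mathrm{KL}}+\mathrm{KL}\big).$$
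Whichever term dominates, $\mathrm{KL}\gtrapprox JP^{-2}$.

(ii) Let $\alpha_{ak}=(\bar L^\top f_a)_k$ and $\beta_{ak}=(\bar L^\top g_a)_k$. As $L$ is triangular, both vanish unless $\ell_k<\Lambda h$. By (13), $|\sum_{a,k}\alpha_{ak}\beta_{ak}|\gtrsim JP^{d-2}$. Each $x_k$ is at distance at least $16R$ from $z_a$ or from $z_a'$. After exchanging the roles of $f$ and $g$ if necessary, there are therefore sets $K_a\subset\{k:\ell_k<\Lambda h,\ x_k\notin B(z_a,16R)\}$ with
$$\Big|\sum_a\sum_{k\in K_a}\alpha_{ak}\beta_{ak}\Big|\gtrsim JP^{d-2}.\tag{14}$$
We split $\alpha_{ak}=\sum_j\bar L_{jk}f_a(j)$ into the sum $\alpha^{\rm par}_{ak}$ over $j\in c(k)$ and the remainder $\alpha^{\rm rest}_{ak}$.

*Omitted sites.* Testing (4) with $\sum_{j<k,\,j\notin c(k)}\bar L_{jk}b_j$, with bumps at scale $\ell_n$, gives $\sum_{j<k,\,j\notin c(k)}\bar L_{jk}^2\lesssim I_k$. The $f_a$ have disjoint supports, so
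$$\sum_a\sum_{k\in K_a}(\alpha_{ak}^{\rm rest})^2\lessapprox P^{d-1}\,\mathrm{KL}.$$
By (5), $\sum_{a,k}\beta_{ak}^2\lessapprox JP^{d-1}$. The omitted sites thus contribute $\lessapprox P^{d-1}\sqrt{J\,\mathrm{KL}}$ to (14).

*Parents.* Let $m_{ak}\lessapprox P^{d-1}$ be the number of parents of $k$ in the support of $f_a$. Summing (10) over the levels below $\Lambda h$ gives $\sum_{k\in K_a}\sum_{x_j\in B_a}\bar L_{jk}^2\lessapprox P^{-2}$. By Cauchy–Schwarz,
$$\Big|\sum_a\sum_{k\in K_a}\alpha^{\rm par}_{ak}\beta_{ak}\Big|\lessapprox\frac{\sqrt J}P\Big(\sum_{a}\sum_{k\in K_a}m_{ak}\beta_{ak}^2\Big)^{1/2}.\tag{15}$$
We must rule out that $\beta$ concentrates on a few columns with many parents. For $q\ge T^2$, split $\beta_{ak}=\beta_{ak}^{\rm near}+\beta_{ak}^{\rm far}$ according to whether $|x_j-x_k|\le qh$. The hidden factors below do not depend on $q$.

The near part involves $O(q^d)$ sites, so $(\beta^{\rm near}_{ak})^2\lessapprox q^d$ by (5). It vanishes unless $t(x_k)\lesssim qh$, and there are $O(qn_\partial)$ such $k$. Under either hypothesis on the parent sets,
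$$\sum_{a}\sum_{k\in K_a}m_{ak}(\beta_{ak}^{\rm near})^2\lessapprox q^{d+1}n_\partial m .$$

For the far part, let $\beta_{ak}^{(p)}$ collect the sites with $ph<|x_j-x_k|\le2ph$, for $p=q,2q,4q,\dots$. Partition the support of $g_a$ into cells, each contained in a ball of radius $ph/20$, with centers that form a $ph/40$-separated subset of $\partial D$. For each $k$, only $O(1)$ cells contribute, and $x_k$ is at distance more than $16ph/20$ from their centers. Cauchy–Schwarz in each cell and (10) give
$$\sum_{k\in K_a}(\beta_{ak}^{(p)})^2\lessapprox p^{-2}\sum_jg_a(j)^2\lessapprox p^{-2}P^{d-1}.$$
Summing over $p$ with the triangle inequality gives $\sum_{k\in K_a}(\beta^{\rm far}_{ak})^2\lessapprox q^{-2}P^{d-1}$.

Since $n_\partial\asymp JP^{d-1}$, the right side of (15) is
$$\lessapprox JP^{d-2}\big(q^{d+1}m/P^{d-1}+q^{-2}\big)^{1/2}.$$
We take $q$ to be a large power of $\log n$, and then take $C'$ large. The parents then account for at most half of the lower bound in (14). Therefore $JP^{d-2}\lessapprox P^{d-1}\sqrt{J\,\mathrm{KL}}$, that is, $\mathrm{KL}\gtrapprox JP^{-2}$. ∎

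Together, the two theorems determine the optimal sparsity.

**Theorem 4.4 (Optimal Sparsity).** *In the setting of Section 2, assume that $\partial D$ has a smooth piece. For $n^{-A}\le\epsilon\le1$, define*
$$m^\star=\min\big\{(n_\partial/\epsilon)^{(d-1)/(d+1)},\ n_\partial\big\}.$$
*Among approximations with $\mathrm{KL}\le\epsilon$, and up to powers of $\log n$:*

*(i) the smallest possible value of $\max_k|c(k)|$ under the maximin ordering is $m^\star$;*

*(ii) the sparsest maximin inverse Cholesky factor has $n+n_\partial m^\star$ nonzero entries;*

*(iii) the sparsest Gaussian precision matrix has $n+n_\partial m^\star$ nonzero entries.*

*Rule (6) attains all three simultaneously.*

*Proof.* For the upper bounds, apply Theorem 3.5 with $\rho=(m^\star)^{1/(d-1)}(\log n)^C$. If $m^\star=n_\partial$, the error is negligible. Otherwise $n_\partial\rho^{-(d+1)}=\epsilon(\log n)^{-C(d+1)}$. In both cases $\mathrm{KL}\le\epsilon$ for large $C$.

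For the lower bounds, let $m$ be $1+\max_k|c(k)|$ in (i), and the number of nonzero entries divided by $n_\partial$ in (ii) and (iii). Either $m\gtrapprox n_\partial$, or Theorem 4.3 gives $\epsilon\gtrapprox n_\partial m^{-(d+1)/(d-1)}$. In both cases $m\gtrapprox m^\star$. The diagonal accounts for the term $n$. ∎

**The Role of Dimension.** For constant $\epsilon$, and up to logarithmic factors, the theorem reads as follows.

| Dimension | Largest conditioning set | Nonzero entries |
|---|---|---|
| $d=2$ | $n^{1/6}$ | $n$ |
| $d=3$ | $n^{1/3}$ | $n$ |
| $d=4$ | $n^{9/20}$ | $n^{6/5}$ |
| general $d\ge3$ | $n^{(d-1)^2/(d(d+1))}$ | $n^{2(d-1)/(d+1)}$ |

Three consequences follow. *(i)* The KL guarantee for polylogarithmic conditioning sets in [6, 12] fails without boundary conditions in every dimension $d\ge2$, however the parents are selected. This does not affect the separate conjectures in [6] on interior prediction and parameter estimation. *(ii)* Near-linear storage remains possible for $d\le3$, because few sites need many parents. In the plane, computing the factor from its pattern also takes $\sum_k(1+|c(k)|)^3\lessapprox n$ operations. In three dimensions, the rule saves a factor $n^{1/3}$ over linking all boundary sites to one another. *(iii)* For $d\ge4$, no ordering allows polylogarithmic conditioning sets. Under any ordering, the precision matrix has at most $\sum_k(1+|c(k)|)^2$ nonzero entries, so some site needs $\gtrapprox n^{(d-3)/(2d+2)}$ parents.

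## 5 Conclusions

We determined how sparse an accurate approximation of an integer-order Matérn process can be when no boundary condition is imposed. The unobserved exterior couples the sites along the boundary through a half-Laplacian. A multiscale conditioning rule captures this coupling with as few entries as any Gaussian Markov field on the sites, up to logarithmic factors. At constant error, the resulting size is near-linear precisely in dimensions up to three.

**Comments on Scope.** The results are asymptotic, and we have not optimized the logarithmic factors. They concern noiseless observations, quasi-uniform sites and integer $s$. The lower bounds apply to models on the $n$ observed sites, so they do not cover methods that add auxiliary points, as suggested in [13]. For triangular factors under other orderings, we bound the sparsity of the implied precision matrix, and the optimal sparsity of the factor itself remains open.
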